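# A Dichotomy for Weighted Manipulation of Scoring Rules for Single-Peaked Votes with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzsimmons and Hemaspaandra proved that if weighted coalitional manipulation of a scoring rule is easy for single-peaked total orders, then it stays easy for single-peaked and single-plateaued votes with ties. We strengthen this implication to a full classification, in the nonunique-winner model with the axis given in the input. We treat every fixed scoring vector, four models of single-peakedness, top, bottom, and weak orders, and the max, min, round-down, and average extensions. In each case we give an explicit condition under which the problem is in P and prove NP-completeness otherwise. For total orders we also give a dichotomy for every fixed position of the preferred candidate on the axis. Finally, we show that once this position is fixed, ties can raise the complexity from P to NP-complete even in the standard single-peaked model.

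## 1 Introduction

Elections let a group of agents turn individual rankings into a joint decision, and an agent may profit from misreporting her ranking. Bartholdi, Tovey, and Trick [1] proposed studying how hard it is to find such a manipulation. Conitzer, Sandholm, and Lang [5] took up this question for coalitions of weighted voters.

The answer depends on which votes are allowed. For scoring rules with a fixed number of candidates, it is known for unrestricted total orders [10]. Brandt et al. [3] settled it for total orders that are single-peaked in the sense of Black [2].

Less is known when votes contain ties. For two permissive models of single-peakedness, Fitzsimmons and Hemaspaandra [8] and Menon and Larson [12] showed that ties can make three-candidate manipulation hard. For single-peaked and single-plateaued votes, Fitzsimmons and Hemaspaandra [9, Theorem 3] showed that every scoring vector that is easy for total orders remains easy with ties. Their theorem does not address the vectors that are hard for total orders, or the other two models.

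We determine the complexity for every scoring vector in all four models (Theorem 2). The converse of the theorem of [9] holds for max and average, and it holds for bottom orders under all four extensions. For top and weak orders using min or round down it fails unless P = NP, and we identify exactly which vectors become easy.

An example in [9] shows that the complexity can depend on where the preferred candidate lies on the axis. We describe this dependence completely for total orders (Theorem 8). We then show that, unless P = NP, the theorem of [9] does not hold position by position (Theorem 9).

## 2 Preliminaries

An election has a set $C$ of $m$ candidates and a collection of voters with positive integer weights, written in binary. A vote is a *weak order* $G_1>\dots>G_g$, where each *group* $G_i$ is a set of tied candidates. We write $\sim$ for a tie. In a *top order* only the last group may have several members, and in a *bottom order* only the first may. A *total order* has no ties.

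### 2.1 Election System Definitions

A scoring vector $\alpha=\langle\alpha_1,\dots,\alpha_m\rangle$ is a nonincreasing sequence of nonnegative integers. Suppose that $G_i$ occupies positions $k,\dots,k'$ of a vote $v$. The four extensions from [8] give each $c\in G_i$ the following score $s_v(c)$.

- **Max:** $\alpha_k$.
- **Min:** $\alpha_{k'}$.
- **Average:** the mean of $\alpha_k,\dots,\alpha_{k'}$.
- **Round down:** $\alpha_{m-g+i}$.

The winners are the candidates with the highest weighted total. We assume $m\ge3$ and $\alpha_1>\alpha_m$, since manipulation is otherwise trivial.

Under round down, the *index* of $c$ in $v$ is $m$ minus the number of groups below $c$. Under the other extensions it is $m$ minus the number of candidates below $c$. A candidate of index $i$ gets at least $\alpha_i$, and everyone below her gets at most $\alpha_{i+1}$. In particular, a candidate with at least $k$ groups below her gets at least $\alpha_{m-k}$.

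### 2.2 Election Problems

Fix $\alpha$, an extension, and a type of permitted vote. As in Walsh [14], the axis is part of the input and constrains all voters.

**Name:** $\alpha$-CWCM.

**Given:** Candidates $C$, an axis (an ordering of $C$), weighted nonmanipulators with permitted votes, the weights of the manipulators, and $p\in C$.

**Question:** Can the manipulators cast permitted votes that make $p$ one of the winners?

We write the axis as $a_\ell,\dots,a_1,p,b_1,\dots,b_r$ and call $(\ell,r)$ the *position* of $p$. The total weight of the manipulators is $W$.

### 2.3 Computational Complexity

All our problems are clearly in NP. Our reductions start from the following NP-complete problem.

**Name:** Partition.

**Given:** Positive integers $k_1,\dots,k_n$ with sum $2K$.

**Question:** Does some subcollection sum to $K$?

## 3 Models of Single-Peaked Preferences

We use the four models compared in [9].

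- A vote is *possibly single-peaked* [11] if, along the axis, it weakly rises and then weakly falls.
- It is *single-plateaued* [2] if its first group is an interval of the axis and it falls strictly on both sides of that interval.
- It is *single-peaked* if it is single-plateaued and its first group is a singleton.
- It is *single-peaked with outside options* [4] if it is single-peaked on an interval and all other candidates are tied below that interval.

The combinations of a model and a kind of order fall into four classes.

- **Class I:** total orders or bottom orders, in any of the four models.
- **Class II:** single-peaked or single-plateaued top orders.
- **Class III:** single-peaked or single-plateaued weak orders.
- **Class IV:** top or weak orders that are possibly single-peaked, or single-peaked with outside options.

Single-peaked total orders are permitted everywhere, and all votes in Classes I–III are single-plateaued. Class IV also permits every *truncation*, which keeps the first $k\ge1$ candidates of a single-peaked total order and ties the rest last.

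A *$p$-vote* is a permitted vote that ranks $p$ uniquely first. In Class I every $p$-vote is a total order. In Class II its only possible tie is between the two ends of the axis, in last place. In Class III each of its groups has at most two members.

## 4 Computational Results

The following lemma lets us assume throughout that the manipulators cast $p$-votes.

**Lemma 1** ([9, Lemma 2]). *In every class and for every extension, if the manipulators can make $p$ a winner, then they can do so with $p$-votes.*

Let $e$ be the number of entries of $\alpha$ equal to $\alpha_1$. Let $x=\alpha_{e+1}$ be the second-largest value, and let $f$ be the number of entries equal to $x$. Put

$$q=e+f,\qquad t=m-q,\qquad \gamma=\alpha_1-x,\qquad \delta=x-\alpha_{q+1}\ \ (\text{if }t\ge1).$$

Condition $B(\ell,r)$ says that there are $i,j$ with $2\le i\le\ell+1$ and $2\le j\le r+1$ that satisfy the inequality of Brandt et al. [3],

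$$(\alpha_1-\alpha_i)(\alpha_1-\alpha_j)>(\alpha_i-\alpha_{i+1})(\alpha_j-\alpha_{j+1}).\tag{1}$$

The left side must be positive, so $B(\ell,r)$ implies $\ell,r\ge e$. Our classification uses two conditions on $\alpha$.

- **$B$:** $B(\ell,r)$ holds for some $\ell,r$ with $\ell+r=m-1$.
- **$R$:** either $t<e$, or $t=e$ and $\gamma\le\delta$.

**Theorem 2.** *Let $m\ge3$ and $\alpha_1>\alpha_m$. In Classes I–III, $\alpha$-CWCM is in P if $B$ fails or the condition in the following table holds. It is NP-complete otherwise.*

| Class | Extension | Condition |
|---|---|---|
| I | any | $R$ and $e=1$ |
| II, III | max, average | $R$ and $e=1$ |
| II | round down | $R$ and $e\le2$ |
| III | round down | $R$ |
| II | min | $\alpha_2=\alpha_{m-1}$ |
| III | min | $\alpha_2=\alpha_{m-1}$, or $\alpha_3=\alpha_m$, or both $\alpha_1=\alpha_2$ and $\alpha_3=\alpha_{m-1}$ |

*In Class IV, it is in P if the condition in the following table holds. It is NP-complete otherwise.*

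| Extension | Condition |
|---|---|
| max | $\alpha_2=\alpha_m$ or $m\le2e$ |
| average | $\alpha_2=\alpha_m$ |
| round down | $t=0$ |
| min | always |

If $R$ holds and $e=1$, then $\alpha_2=\alpha_{m-1}$. So the first row implies all other rows of the first table, which recovers [9, Theorem 3]. Ties can also remove hardness. For example, $\langle1,1,0,0,0\rangle$ is NP-complete for single-peaked total orders but is in P for single-peaked weak orders using min or round down.

We need some terminology for the proof. The *lead* of $c$ in a vote or weighted profile is her score minus that of $p$. Her lead among the nonmanipulators is denoted $\lambda(c)$.

The *gain* of a $p$-vote $v$ against $c$ is $s_v(p)-s_v(c)\ge0$. The vote is *best against* $c$ if no $p$-vote has a larger gain against $c$. It is *optimal* if having all manipulators cast it succeeds whenever any manipulation does. A vote that is best against every candidate with positive lead is optimal.

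**Lemma 3.** *In Classes I–III, a $p$-vote is best against $a_k$ exactly when it gives $\alpha_1$ to $p$ and $\alpha_{r+k+1}$ to $a_k$. The same holds for $b_h$ with $\alpha_{\ell+h+1}$.*

**Proof.** At least $\ell-k$ groups lie below $a_k$, so she gets at least $\alpha_{r+k+1}$. The vote $p>b_1>\dots>b_r>a_1>\dots>a_\ell$ attains this bound for all $k$ and gives $\alpha_1$ to $p$. The other side is symmetric. ∎

We begin with the algorithms. Part (a) below is the argument of [3, Lemma 6.6], which was adapted to ties in [9]. Those papers also contain the case $e=1$ of part (b).

**Lemma 4.** *In Classes I–III, $\alpha$-CWCM at position $(\ell,r)$ is in P in each of the following cases.*

*(a) $B(\ell,r)$ fails.*

*(b) $R$ holds, and either $e=1$, or we use round down in Class III, or we use round down in Class II and $e=2$.*

*(c) We use min in Class II or III, and the corresponding condition of Theorem 2 holds.*

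**Proof.** (a) Fix $a_k$ and $b_h$, and consider a vote in which $a_k$ has positive lead. This vote ranks $p>b_1>\dots>b_r$, and $p$ is not in its first group. So the index $i$ of $p$ satisfies $2\le i\le\ell+1$, and the leads of $(a_k,b_h)$ are at most
$$(\alpha_1-\alpha_i,\ -(\alpha_i-\alpha_{i+1})).$$
Let $X_i$ be the total weight of such nonmanipulators with index $i$, and define $Y_j$ symmetrically for $b_h$. If $\lambda(a_k)$ and $\lambda(b_h)$ were both positive, we would have
$$\sum_iX_i(\alpha_1-\alpha_i)>\sum_jY_j(\alpha_j-\alpha_{j+1}),\qquad \sum_jY_j(\alpha_1-\alpha_j)>\sum_iX_i(\alpha_i-\alpha_{i+1}).$$
Multiplying these shows that some pair $i,j$ satisfies (1), a contradiction. So all candidates with positive lead lie on one side of $p$. The vote in the proof of Lemma 3, or its mirror image, is therefore optimal.

By (a), we may assume $\ell,r\ge e$ in the other two parts.

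(b) Let $a^*$ and $b^*$ be the $e$th candidates from the left and right ends of the axis. Let $N$ be the set of $m-2e$ candidates strictly between them, so $p\in N$.

Define a vote $u$ as follows. It first ranks $N$ in a single-peaked total order with peak $p$. Then it ranks $b^*>a^*$. Then, for $k=e-1,\dots,1$, it ties the two $k$th candidates from the ends. This vote is permitted in each of the stated cases, and it has $m-e+1$ groups.

The vote $u$ gives $\alpha_e=\alpha_1$ to $p$. Since $t\le e$, it gives $\alpha_{m-e}=x$ to $b^*$ and to the rest of $N$. Any other candidate who is $k$th from her end gets $\alpha_{m-k+1}$. By Lemma 3, $u$ is best against everyone except possibly $b^*$. If $t<e$, then $\alpha_{m-e+1}=x$, so $u$ is best against $b^*$ too.

Now let $t=e$ and $\gamma\le\delta$. Let $c$ and $c'$ be the leftmost and rightmost members of $N$. We claim that every permitted vote $v$ satisfies
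$$s_v(a^*)+s_v(b^*)\le s_v(c)+s_v(c').$$
This is clear unless $s_v(a^*)>s_v(c)$ or $s_v(b^*)>s_v(c')$, so by symmetry assume the former. Then $v$ falls strictly along the axis from $a^*$ on. If $e=1$, then $v$ is a total order, so in all cases we may score $v$ by round down.

At least $m-e-1$ groups lie below $c$, and $s_v(c)<\alpha_1$. Hence $c$ has index $e+1$ and gets $x$. At least $e$ groups lie below $c'$, so $s_v(c')\ge x$. Finally, $b^*$ lies at least $m-2e$ groups below $c$, so $s_v(b^*)\le\alpha_{m-e+1}=x-\delta$. The claim follows from $s_v(a^*)\le x+\gamma$.

Thus $\lambda(b^*)\le\lambda(c')$ or $\lambda(a^*)\le\lambda(c)$. In the first case, if all manipulators cast $u$, then $b^*$ finishes no higher than $c'$, and so $u$ is optimal. In the second case the mirror image of $u$ is optimal.

(c) If $\alpha_2=\alpha_{m-1}$, take a $p$-vote whose only tie is between the two ends of the axis. If $\alpha_3=\alpha_m$, take one that begins $p>a_1\sim b_1$. If $\alpha_1=\alpha_2$ and $\alpha_3=\alpha_{m-1}$, then $\ell,r\ge2$, and we take one with both of these ties. In each case $p$ gets $\alpha_1$, the ends get $\alpha_m$, and everyone else gets $\alpha_{m-1}$. By Lemma 3 this vote is best against everyone. ∎

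All hardness results in Theorem 2 come from one reduction. Fix a position of $p$ and a set $F\subseteq C-\{p\}$.

- $F$ is *in conflict* if no $p$-vote is best against all its members.
- $F$ is *free* if every $y\in\mathbb Q_{\ge0}^F$ is the vector of leads of $F$ in some profile of permitted votes with nonnegative rational weights. In this profile, each $d\notin F$ with positive lead must have a lead no larger than that of some member of $F$ lying between $p$ and $d$.

The paired weights in the next proof are a device from [6] and [8].

**Lemma 5.** *In any class and for any extension, if some set is free and in conflict at position $(\ell,r)$, then $\alpha$-CWCM is NP-complete at that position.*

**Proof.** Let $F$ be the set, and let $G\subset\mathbb Q_{\ge0}^F$ be the finite set of gain vectors of $p$-votes. The polyhedron $Q=\operatorname{conv}(G)-\mathbb R_{\ge0}^F$ is pointed, and its vertices belong to $G$. If it had only one vertex, that vertex would dominate $G$, contrary to conflict. So $Q$ has at least two vertices and hence a bounded edge $E$.

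Let $\theta$ be a linear functional whose set of maximizers on $Q$ is $E$. All coefficients of $\theta$ are positive, since a negative one would leave no maximum and a zero one would make $E$ unbounded.

Let $u$ be an endpoint of $E$. For a suitable rational vector $z\ne0$, each point of $G\cap E$ has the form $u+\mu z$ with $\mu$ a nonnegative integer. Let $\nu$ be the least positive such $\mu$, and let $\bar\mu$ be the largest. Put $y=u+\nu z/2$, which is nonnegative, and fix a profile for $y$ as in the definition of freeness. None of this depends on the input.

Given a Partition instance, let $M=2K\bar\mu+1$. For $1\le i\le n$, create two manipulators with weights $M^i+k_i$ and $M^i$. Then $W/2=K+\sum_iM^i$. The nonmanipulators form the fixed profile with its weights multiplied by $W$, so the leads of $F$ are $Wy$. Multiplying all weights by a constant makes them integers.

Suppose that $\sum_{i\in I}k_i=K$. Give gain vector $u+\nu z$ to the heavier member of pair $i$ if $i\in I$, and to the lighter member otherwise. Give $u$ to all other manipulators. The total gain is $Wy$, so $p$ ties every member of $F$. A $p$-vote never scores a candidate $d$ above a candidate between $p$ and $d$. By the definition of freeness, nobody outside $F$ beats $p$ either.

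Conversely, a successful manipulation has total gain at least $Wy$ in every coordinate. Since $y$ maximizes $\theta$ and $\theta$ has positive coefficients, every manipulator uses a point of $E$ and the total gain is exactly $Wy$. Let the two members of pair $i$ use $u+\mu_iz$ and $u+\mu_i'z$. Then
$$\sum_i(\mu_i+\mu_i')M^i+\sum_i\mu_ik_i=\sum_i\nu M^i+\nu K.$$
There are no carries in base $M$. So $\mu_i+\mu_i'=\nu$ for all $i$, and $\sum_i\mu_ik_i=\nu K$. The minimality of $\nu$ forces $\mu_i\in\{0,\nu\}$, which yields a partition. ∎

We usually prove that a pair $\{a_k,b_h\}$ is free by the following *two-vote test*. Take two votes that give the pair leads $(\xi,-\eta)$ and $(-\eta',\xi')$, where all four numbers are nonnegative and $\xi\xi'>\eta\eta'$. The corresponding matrix has a nonnegative inverse, so every nonnegative pair of leads is attainable. The pair is then free if, in both votes, nobody between $a_k$ and $b_h$ has positive lead and neither member is outscored by a candidate beyond her on the axis.

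Below, a vote that ends in "$\cdots$" may be completed to any single-peaked total order.

**Lemma 6.** *Consider Classes I–III with $t\ge1$. In Classes II and III, let $\kappa=q-1$ for min and $\kappa=f+1$ for round down. In all other cases let $\kappa=q$. If $r+k\ge q$, $\ell+h\ge q$, and $k+h\le\kappa$, then $\{a_k,b_h\}$ is in conflict.*

**Proof.** By Lemma 3, a vote that is best against both gives $\alpha_1$ to $p$ and at most $\alpha_{q+1}$ to $a_k$ and $b_h$. Only the $k+h-1<\kappa$ candidates strictly between them can then get more than $\alpha_{q+1}$. We show that at least $\kappa$ candidates do.

Groups have size at most two. So for total orders, max, and average, every group that meets the first $q$ positions gets more than $\alpha_{q+1}$. For min, so does every group that meets the first $q-1$ positions. For round down, $p$ has index at most $e$, so $f$ further groups get $x$. ∎

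**Lemma 7.** *In Classes I–III, $\alpha$-CWCM is NP-complete in each of the following cases.*

*(a) $f\ge2$ and $t>e$.*

*(b) $t=e$ and $\gamma>\delta$, and we are not using min in Class II or III.*

**Proof.** Take $\ell=e+1$ in case (a) and $\ell=e$ in case (b). Let $h=q-\ell\ge1$. Then $r-h=t-1\ge e-1$ and $r+1\ge q$. Also, $1+h$ equals $f$ in case (a) and $f+1$ in case (b). So $\{a_1,b_h\}$ is in conflict by Lemma 6.

Consider the votes
$$a_1>\dots>a_e>p>b_1>\dots>b_h>\cdots,$$
$$b_h>\dots>b_{h+e-1}>b_{h-1}>\dots>b_1>p>a_1>\cdots.$$
In both, $p,b_1,\dots,b_{h-1}$ all get $x$. One member of the pair is first, and the other is in position $e+h+1$. This position is $q$ in case (a) and $q+1$ in case (b). The leads are therefore $(\gamma,0),(0,\gamma)$ in case (a) and $(\gamma,-\delta),(-\delta,\gamma)$ in case (b). The two-vote test and Lemma 5 finish the proof. ∎

**Proof of Theorem 2 for Classes I–III.** Lemma 4 gives the polynomial-time cases. So assume that $B$ holds and the condition in the table fails.

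*Case 1: $e=1$ and $f\ge2$.* If $t=0$, then every condition in the table holds, so $t\ge1$. If $t\ge2$, apply Lemma 7(a). If $t=1$, then $\alpha_2=\alpha_{m-1}$, so we are not using min in Class II or III. Hence $R$ fails, and Lemma 7(b) applies.

*Case 2: $e\ge2$ or $f=1$.* Here $\alpha_2>\alpha_{e+2}$. Take any position at which $B(\ell,r)$ holds, with witnesses $i,j$. As in [3], we use the votes
$$a_1>\dots>a_{i-1}>p>b_1>\cdots\quad\text{and}\quad b_1>\dots>b_{j-1}>p>a_1>\cdots.$$
By (1) and the two-vote test, $\{a_1,b_1\}$ is free. If this pair is in conflict, Lemma 5 applies. Otherwise some $p$-vote $v$ gives $\alpha_1$ to $p$, $\alpha_{r+2}$ to $a_1$, and $\alpha_{\ell+2}$ to $b_1$. Since $\ell,r\ge e$, the second group of $v$ gets at most $\alpha_{e+2}$. We go through the remaining possibilities.

*Class I, max, or average.* The second group gets at least $(\alpha_2+\alpha_3)/2>\alpha_{e+2}$. So $v$ does not exist.

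*Min in Class II.* Since $\alpha_2>\alpha_{m-1}$, we have $m\ge4$. The second group is then a singleton and gets $\alpha_2$. Again $v$ does not exist.

*Round down in Class II or III.* Since $p$ gets $\alpha_1$, the second group gets at least $\alpha_{e+1}$. Hence $f\ge2$. In Class II the second group also gets at least $\alpha_3$, which forces $e\le2$. So in both classes the failure of the condition in the table means that $R$ fails. Lemma 7 applies.

*Min in Class III.* The vote $v$ must tie $a_1$ and $b_1$, so
$$\alpha_2>\alpha_3=\alpha_{\ell+2}=\alpha_{r+2}.$$
Since $\alpha_3>\alpha_m$, we get $\ell,r\ge2$. Thus $m\ge5$, $\alpha_3=\alpha_4$, and $e\le2$. It follows that $B(e,m-1-e)$ holds, with witnesses $e+1$ and $3$.

If $\{a_1,b_1\}$ were not in conflict at this new position, the same reasoning would give $\alpha_3=\alpha_{m+1-e}$. For $e=1$ this says $\alpha_3=\alpha_m$. For $e=2$ it says $\alpha_3=\alpha_{m-1}$, and we also have $\alpha_1=\alpha_2$. Both are excluded, so Lemma 5 applies at the new position. ∎

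**Proof of Theorem 2 for Class IV.** In three cases a single vote gains $\alpha_1-\alpha_m$ against everyone and is therefore optimal.

- Under min, tie all candidates other than $p$ last, as in [12, 13].
- If $\alpha_2=\alpha_m$, take any $p$-vote without ties.
- Under round down with $t=0$, truncate such a vote after $m-e$ candidates.

The last easy case is max with $m\le2e$. By symmetry let $\ell<e$. A vote that ranks some $a_k$ above $p$ ranks no $b_h$ above $p$, so it gives $\alpha_1$ to $p$. Hence no $a_k$ has positive lead. In a $p$-vote at most $\ell+h$ candidates lie strictly above $b_h$. So $p>a_1>\dots>a_\ell>b_1>\dots>b_r$ is best against every $b_h$ and is optimal.

For hardness, first consider max with $e\ge2$ and $m>2e$. Choose $\ell,r\ge e$. The truncation that ranks only $a_1>\dots>a_e$ gives $(a_1,b_1)$ the leads $(\gamma,0)$, and its mirror image gives $(0,\gamma)$. So the pair is free. Every $p$-vote gives $\alpha_2=\alpha_1$ to one member of the pair. Yet a positive gain against either member is possible, by ranking the whole opposite side above her. So the pair is in conflict, and Lemma 5 applies.

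In the remaining hard cases choose any $\ell,r\ge1$ and let $F=C-\{p\}$. For $c\in F$, take a single-peaked total order with peak $c$. Under average, and under max with $e=1$, truncate it after one candidate. Under round down, truncate it after as many candidates as $\alpha$ has entries equal to $\alpha_m$. The resulting vote gives $c$ a positive lead and everyone else lead zero. So $F$ is free, and it remains to show that $F$ is in conflict.

Under average, the gains of a $p$-vote sum to $m\alpha_1-\sum_i\alpha_i$. If one $p$-vote were best against everyone, all $p$-votes would thus have the same gains. When $\alpha_2>\alpha_m$ they do not, as we see by comparing a total order with its truncation after $p$.

Under round down, and under max with $e=1$, the hard cases have $t\ge1$. Let $I$ be an interval of $f+1$ candidates that contains $p$. Take a single-peaked total order with peak $p$ that ranks $I$ first, and truncate it after $m-e\ge f+1$ candidates. This vote gives $\alpha_1$ to $p$, less than $x$ to everyone outside $I$, and $\alpha_m$ to someone.

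A vote that is best against everyone must therefore give $\alpha_1$ to $p$ and less than $x$ to every candidate outside any such $I$. There are at least two such intervals, because $\ell,r\ge1$ and $2\le f+1<m$. So this vote gives at least $x$ to at most $f$ candidates. But under either extension, a vote in which $p$ gets $\alpha_1$ gives at least $x$ to at least $f+1$ candidates. Hence $F$ is in conflict. ∎

### 4.1 Societal-Axis Results

We now fix the position of $p$. If $p$ is at an end of the axis, the total-order problem is in P by Lemma 4(a). Up to symmetry, the next theorem covers all other positions.

**Theorem 8.** *Let $\alpha_1>\alpha_m$ and $1\le\ell\le r$. For single-peaked total orders, $\alpha$-CWCM at position $(\ell,r)$ is NP-complete in the following cases and in P otherwise.*

*(a) $B(\ell,r)$ holds, and $e\ge2$ or $f=1$.*

*(b) $e=1$, $f\ge2$, $\ell\ge2$, and $R$ fails.*

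*(c) $e=1$, $f\ge2$, $\ell=1$, and some $j$ with $2\le j\le t+1$ satisfies*
$$\gamma(\alpha_1-\alpha_j)>\delta(2\alpha_j-\alpha_{j+f-1}-\alpha_{j+f}).\tag{2}$$

**Proof.** If $e\ge2$ or $f=1$, use Lemma 4(a) and Case 2 of the proof of Theorem 2, which for Class I works at any position satisfying $B(\ell,r)$. So let $e=1$ and $f\ge2$. By Lemma 4(b) we may assume $t\ge1$.

*The case $\ell\ge2$.* If $R$ holds, use Lemma 4(b). Otherwise either $t\ge2$, or $t=1$ and $\gamma>\delta$. If $t\ge2$, then $2\le f\le\ell+r-2$, so we can choose $1\le k<\ell$ and $1\le h<r$ with $k+h=f$. If $t=1$, choose $k=\ell$ and $h=r$.

In both cases $\{a_k,b_h\}$ is in conflict by Lemma 6. Consider the vote $a_k>\dots>a_1>p>b_1>\dots>b_h>\cdots$ and the vote that ranks this interval first in the opposite direction. They give leads $(\gamma,0),(0,\gamma)$ if $t\ge2$, and $(\gamma,-\delta),(-\delta,\gamma)$ if $t=1$. So the pair is free, and Lemma 5 applies.

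*The case $\ell=1$.* Write $a=a_1$, $c=b_{f-1}$, $b=b_f$, and $\Delta=x-\alpha_m\ge\delta$. Every $p$-vote gains exactly $\gamma$ against $b_h$ for $h<f$, and at least $\gamma+\delta$ for $h>f$. Its gains against $(a,b)$ are as follows.

- If it ranks $a>b$, they are $(\gamma,\gamma+\delta)$.
- If it ranks $b>a$, they are at most $(\gamma+\Delta,\gamma)$, with equality when $a$ is last.

Let $Y$ denote the weight of the manipulators who rank $b>a$.

*Hardness.* Suppose that (2) holds for $j$, and put $i=j+f-1$. The vote $a>p>b_1>\cdots$ gives $(a,c,b)$ the leads $(\gamma,0,-\delta)$. The vote
$$b_f>\dots>b_{f+j-2}>b_{f-1}>\dots>b_1>p>a>\cdots$$
gives them $(\alpha_{i+1}-\alpha_i,\ \alpha_j-\alpha_i,\ \alpha_1-\alpha_i)$. The determinant for $(a,b)$ is
$$\Phi=\gamma(\alpha_1-\alpha_i)-\delta(\alpha_i-\alpha_{i+1}),$$
and (2) says exactly that $\Phi>(\gamma+2\delta)(\alpha_j-\alpha_i)$. In particular $\Phi>0$. So for any integer $N\ge4$ we can weight the two votes so that
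$$\lambda(a)=W(\gamma+\Delta/N),\qquad \lambda(b)=W(\gamma+\delta-\delta/N).$$
Then $\lambda(c)=(\alpha_j-\alpha_i)(\delta\lambda(a)+\gamma\lambda(b))/\Phi$. As $N$ grows, $\lambda(c)/W$ tends to a limit smaller than $\gamma$. Fix a constant $N\ge4$ for which $\lambda(c)\le\gamma W$.

We have $\lambda(b_h)\le\lambda(c)$ for $h<f$ and $\lambda(b_h)\le\lambda(b)$ for $h>f$. So only $a$ and $b$ matter, and $p$ can win exactly when $Y=W/N$ is achievable. Give the manipulators weights $k_1,\dots,k_n,(N-2)K$, and clear denominators as before. Then $W/N=K$, and the last manipulator is too heavy to contribute to $Y$. This is a reduction from Partition.

*The algorithm.* Suppose that (2) fails for all $j$. Taking $j=2$ gives $\gamma\le\delta$. We claim that for $h\ge f$, every single-peaked total order $v$ satisfies
$$\delta s_v(a)+\delta s_v(p)+\gamma s_v(b_h)\le(\gamma+2\delta)s_v(c).\tag{3}$$

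If the peak is $c$, this is clear. If the peak is to the right of $c$, then $c$ has a position $j$ with $2\le j\le t+1$. The positions of $p$ and $a$ are at least $j+f-1$ and $j+f$, so (3) follows from the failure of (2).

If the peak is to the left of $c$, then $s_v(c)=x\ge s_v(b_h)$. The interval from $a$ to $b$ has $q+1$ members, so the lower ranked of $a$ and $b$ gets at most $x-\delta$. If that is $b$, then (3) follows from $s_v(a)+s_v(p)\le2x+\gamma$. If it is $a$, then (3) follows from $s_v(p)\le x+\gamma\le x+\delta$. This proves the claim.

Reject if $\lambda(b_h)>\gamma W$ for some $h<f$. Otherwise put $D=\lambda(a)-\gamma W$. If $D\le0$, then ranking $a$ second is optimal. So let $D>0$. Summing (3) over the nonmanipulators and using $\lambda(c)\le\gamma W$ gives
$$\lambda(b_h)\le(\gamma+\delta)W-\delta D/\gamma\qquad(h\ge f).$$
Hence no $b_h$ with $h>f$ can beat $p$. It remains to decide whether some subcollection of the manipulators has weight $Y$ with
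$$D/\Delta\le Y\le U,\qquad\text{where }U=\frac{(\gamma+\delta)W-\lambda(b)}{\delta}\ge D/\gamma.$$

If $\Delta>\gamma$, we use the standard separation into large and small items. Call a weight large if it exceeds $U-D/\Delta$. Since $U-D/\Delta\ge U(1-\gamma/\Delta)$, a solution contains fewer than $\Delta/(\Delta-\gamma)$ large weights, which is a constant. Enumerate all sets of large weights with sum at most $U$. Accept if one of them, together with all small weights, has sum at least $D/\Delta$. This is correct because adding small weights one at a time cannot jump over the target interval.

If $\Delta=\gamma$, then $\delta=\gamma$ and $\alpha$ has exactly three values. The failure of (2) at $j=t+1$ gives $\alpha_{t+1}=x$. The position of $c$ never exceeds $\max(q,t+1)$, so every vote satisfies $s_v(a)+s_v(b)\le2x\le2s_v(c)$. Thus $\lambda(a)+\lambda(b)\le2\gamma W$, and $D>0$ implies $U>W$. It suffices to test $Y=W$. ∎

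The last algorithm relies on the target interval being wide. Ties can take this slack away.

**Theorem 9.** *At position $(1,4)$, $\langle3,2,2,1,0,0\rangle$-CWCM is in P for single-peaked total orders. At the same position it is NP-complete for single-peaked weak orders, and for single-plateaued weak orders, using either max or average.*

**Proof.** Here $e=1$, $f=2$, $t=3$, and $\gamma=\delta=1$. For $j=2,3,4$, inequality (2) reads $1>1$, $1>3$, and $2>2$. All three are false, so the total-order problem is in P by Theorem 8.

For hardness, write $a=a_1$ and consider these votes.

| Vote | Leads of $(a,b_1,b_2,b_3,b_4)$ |
|---|---|
| $v_1$: $a>p>b_1>b_2>b_3>b_4$ | $(1,0,-1,-2,-2)$ |
| $v_2$: $b_2>b_3>b_4>b_1>p>a$ | $(0,1,3,2,2)$ |
| $v_3$: $p>b_1>a\sim b_2>b_3>b_4$, using max | $(-1,-1,-1,-3,-3)$ |

*Max.* Together, $v_2$ and $v_3$ give leads $(-1,0,2,-1,-1)$. Nonnegative combinations of this vector with that of $v_1$ give $(a,b_2)$ any nonnegative leads and give nobody else a positive lead. So $\{a,b_2\}$ is free. It is in conflict by Lemma 6, and Lemma 5 applies.

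*Average.* Given a Partition instance, let $M=100K$ and $H=K+\sum_{i=1}^nM^i$. For each $i$, create a pair of manipulators with weights $M^i+k_i$ and $M^i$. The nonmanipulators cast $v_1$ with weight $W+H/2$ and $v_2$ with weight $W$. Doubling all weights makes them integers.

The leads of $a,b_1,b_2$ are $W+H/2$, $W$, and $2W-H/2$, and the other leads are negative. Every $p$-vote gains $1$ against $b_1$. Its gains against $(a,b_2)$ are $(1,2)$ if $a>b_2$, are $(3/2,3/2)$ if $a\sim b_2$, and are at most $(3,1)$ if $b_2>a$.

Let $X$ and $Y$ be the total weights of the manipulators of the second and third kinds. Success requires
$$X+2Y\le H\le X+4Y,$$
and $X=H$, $Y=0$ suffices. A partition gives such a solution, by letting the appropriate member of each pair tie $a$ and $b_2$.

For the converse, we show by downward induction that in each pair one member ties $a$ and $b_2$ and the other ranks $a>b_2$. Suppose that this holds for all pairs after $i$. Subtracting their contributions leaves
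$$X_i+2Y_i\le H_i\le X_i+4Y_i,$$
where $X_i$ and $Y_i$ count only pairs $1,\dots,i$, and
$$|H_i-M^i|\le K+\sum_{1\le j<i}M^j<0.03M^i.$$
The pairs before $i$ have total weight less than $0.06M^i$.

If a member of pair $i$ ranks $b_2>a$, or both members tie, then $X_i+2Y_i\ge2M^i>H_i$. If both rank $a>b_2$, then $X_i+4Y_i<0.24M^i<H_i$. This completes the induction. So $Y=0$ and $X=H$, and the numbers $k_i$ for which the heavier member ties sum to $K$. ∎

Theorem 9 is consistent with [9, Theorem 3]. By Theorem 8(b), this vector is already hard for total orders at position $(2,3)$.

## 5 Related Work

The closest work is that of Fitzsimmons and Hemaspaandra [9], whose main theorem is contained in the polynomial-time half of Theorem 2. They also showed that $\langle4,3,2,0,0\rangle$ is easy at position $(2,2)$ and hard at position $(1,3)$, with or without ties. Along the way they observed that the failure of $B(\ell,r)$ suffices for tractability at a fixed position.

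For single-peaked total orders, Faliszewski et al. [7] classified the three-candidate scoring vectors and Brandt et al. [3] classified all scoring vectors. The total-order case of Theorem 2 is the latter result in different notation.

For top orders in Class IV, Menon and Larson [12] classified the three-candidate vectors under round down and average, and they noted that min is always easy. Fitzsimmons and Hemaspaandra [8] proved hardness for three-candidate Borda under max, round down, and average. Our second table extends these results to every number of candidates and to weak orders. Narodytska and Walsh [13] observed earlier, without single-peakedness, that truncated votes can make manipulation easier.

## 6 Conclusions

We have classified weighted manipulation for every fixed scoring vector in four models of single-peakedness with ties. In the single-peaked and single-plateaued models, max and average preserve the total-order classification, while min and round down add easy cases. When the position of the preferred candidate is fixed, even these two models can be harder than total orders.

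Our position-by-position dichotomy covers only total orders, and extending it to votes with ties remains open. We have also not treated the unique-winner model.
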